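# From real roots to vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a monic polynomial have only real roots and let its coefficients be sufficiently smooth functions of $m$ parameters. We prove that, near any given parameter value, its largest root is exactly, up to a constant, the scalarization of a polynomial vector optimization problem of degree at most four. The ordering cone need not be polyhedral, the number of objectives is bounded in terms of $m$ alone, and the degree four is optimal. For $\mathcal C^\infty$ coefficients the result extends to every symmetric function of the roots which is itself such a scalarization. For hyperbolicity cones we obtain a local description by quadratic inequalities, all active at the reference point, with an explicit sharp constant. As an application, second-order conditions in Dini derivatives are derived for $\mathcal C^{1,1}$ vector problems with hyperbolic constraints. Under a constraint qualification they characterize the isolated minimizers of second order.

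*Key words:* Vector optimization, scalarization, decomposable functions, hyperbolic polynomials, Dini derivatives, isolated minimizers.

*Math. Subject Classification:* 90C29, 90C46, 49J52, 26C10.

## 1 Introduction

Throughout, $B$ and $S$ are the open unit ball and the unit sphere of a Euclidean space, and $K'$ is the positive polar of a cone $K$. Let $C\subset\mathbb R^n$ be a pointed closed convex cone with nonempty interior and let $\Xi$ be a compact convex base of $C'$. The *scalarization* of $f:\mathbb R^m\to\mathbb R^n$ at $x^0$ is the function

$$\varphi(x)=\max_{\xi\in\Xi}\,\langle \xi,f(x)-f(x^0)\rangle . \tag{1}$$

The point $x^0$ is a $w$-minimizer (a locally weakly efficient point) of $f$ when $\varphi\ge0$ near $x^0$. It is an isolated minimizer of order $j$ when $\varphi(x)\ge A\|x-x^0\|^j$ near $x^0$ for some $A>0$.

Ginchev, Guerraggio and Rocca [8] ask for which functions second-order optimality can be decided by Dini derivatives, that is, along rays. They show that this is possible for $\mathcal C^{1,1}$ functions and fails for $\max(-2x_1^2+x_2,\;x_1^2-x_2)$. This maximum, however, is a scalarization. Their main theorem repairs the test for all functions (1), by differentiating $f$ and adding Lagrange multipliers. No assumption on the shape of $C$ is needed, because all the functions under the maximum are active at $x^0$.

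We go in the opposite direction and look for nonsmooth functions which are scalarizations although no vector problem is in sight. Consider

$$P(x,\lambda)=\lambda^d+a_1(x)\lambda^{d-1}+\dots+a_d(x), \tag{2}$$

and assume that for all $x$ near $x^0$ its roots $\lambda_1(x)\ge\dots\ge\lambda_d(x)$ are real. Functions of the form $\lambda_1$ include finite maxima of smooth functions, largest eigenvalues of matrices with real spectrum, and square roots of nonnegative functions. They also include the constraint functions of hyperbolic programming.

Our main result is Theorem 2. If the largest root has multiplicity $k$ at $x^0$ and the coefficients are $\mathcal C^{2k(m+1)}$, then $\lambda_1-\lambda_1(x^0)$ has the form (1) near $x^0$, with $f$ polynomial of degree at most four. There is no remainder term, so minimizers of every order are the same for $\lambda_1$ and for $f$. In the terminology of Shapiro [21], the largest root is *decomposable*. This is known for eigenvalues of symmetric matrices, but the argument uses eigenvectors, and (2) offers none.

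Section 2 describes the class of scalarizations. In Section 3 we count intersections of the graphs of the roots with rational curves. Section 4 contains the main theorem and its extension to symmetric functions of the roots. Section 5 gives a quadratic version for hyperbolicity cones, and Section 6 applies the representation to constrained vector problems. Related work is discussed in Section 7.

## 2 Scalarizations of smooth vector functions

We obtain the same functions (1) if $\Xi$ is allowed to be any nonempty compact convex set. Indeed, write $\Xi=\{\xi^0+\sum_j s_j\xi^j\mid s\in T\}$, where $T\subset\mathbb R^{\dim\Xi}$ is compact and convex with nonempty interior. Replace $f$ by the map with components $\langle\xi^j,f\rangle$, $j=0,\dots,\dim\Xi$, and replace $\Xi$ by $\{1\}\times T$. The last set is a base of the polar of a pointed closed convex cone with nonempty interior.

For a $\mathcal C^{1,1}$ function $f$, the second Dini derivative $f''_D(x^0,u)$ is the set of cluster points, as $t\to+0$, of the bounded quotient $\frac2{t^2}\big(f(x^0+tu)-f(x^0)-tf'(x^0)u\big)$. In view of the preceding reduction, [8, Theorem 5] reads as follows.

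**Theorem 1** *Let $f$ be $\mathcal C^{1,1}$, let $\Xi$ be nonempty, compact and convex, and let $\varphi$ be given by (1). Then $x^0$ is an isolated minimizer of second order of $\varphi$ if and only if for all $u\in S$ with $\varphi'(x^0,u)\le0$ and all $y\in f_D''(x^0,u)$ there is $\xi\in\Xi$ such that*
$$\xi f'(x^0)=0,\qquad\langle\xi,y\rangle>0 .$$
*If $x^0$ is a local minimizer of $\varphi$, the same condition holds with $\langle\xi,y\rangle\ge0$.*

For completeness we recall why the conditions are necessary. Let $\sigma$ be the support function of $\Xi$ and suppose $\varphi(x)\ge A\|x-x^0\|^2$ near $x^0$, with $A\ge0$. Along a sequence $t\to+0$ defining $y$, sublinearity gives
$$\varphi(x^0+tu+\tfrac12t^2w)\le\tfrac12t^2\sigma(y+f'(x^0)w)+o(t^2).$$
Hence $\sigma(y+f'(x^0)w)\ge2A$ for all $w$, and the minimax theorem provides $\xi$.

**Definition 1** *We write $\varphi\in\mathcal V(x^0)$ if there is a nonempty compact convex set $\mathcal Q$ of polynomials of degree at most four, all vanishing at $x^0$, such that near $x^0$*
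$$\varphi(x)=\varphi(x^0)+\max_{q\in\mathcal Q}q(x). \tag{3}$$

**Proposition 1** *The following statements are equivalent.*

a) *$\varphi\in\mathcal V(x^0)$.*

b) *Near $x^0$, the function $\varphi-\varphi(x^0)$ is the scalarization of a $\mathcal C^4$ vector function $f$.*

c) *There are a ball $U$ centered at $x^0$ and a constant $M$ such that for each $z\in U$ some function $g$ satisfies*
$$\|g\|_{\mathcal C^4(U)}\le M,\qquad g\le\varphi\ \text{ on } U,\qquad g(x^0)=\varphi(x^0),\qquad g(z)=\varphi(z).$$

*In this case $f$ can be chosen polynomial of degree at most four, with $n\le\binom{m+4}4$ components.*

**Proof** The reduction at the beginning of this section gives a) ⇒ b) and the last assertion. For b) ⇒ c), use an element $\xi$ attaining the maximum at $z$.

Assume c), with $x^0=0$ and $\varphi(0)=0$. Given $z\ne0$, choose orthogonal coordinates $x=(x_1,x')$ in which $z=(z_1,0)$. Put $\omega=x_1(x_1-z_1)$. Let $\pi_0$ be the cubic Hermite interpolant of $g(\cdot,0)$ at $0$ and $z_1$, and let $\pi_1$ be the affine interpolant of $\nabla_{x'}g(\cdot,0)$ at these points. Their coefficients are bounded by $cM$, and the interpolation errors are at most $cM\omega^2$ and $cM|\omega|$ respectively, with $c$ independent of $z$.

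By Taylor's formula in $x'$ and the inequality $2|\omega|\|x'\|\le\omega^2+\|x'\|^2$, there is $c'$ independent of $z$ such that
$$q_z(x)=\pi_0(x_1)+\langle\pi_1(x_1),x'\rangle-c'M\big(\omega^2+\|x'\|^2\big)\le g(x),\qquad x\in U.$$
Equality holds at $0$ and $z$. The polynomials $q_z$ form a bounded set, and its closed convex hull serves as $\mathcal Q$. □

Membership in $\mathcal V(x^0)$ does not follow from good second-order behaviour.

**Example 1** *The function $\varphi(x)=\max(x,0)^2$ is convex, $\mathcal C^{1,1}$ and piecewise quadratic. It is not the scalarization at $0$ of any $\mathcal C^2$ vector function.*

Indeed, each $g=\langle\xi,f-f(0)\rangle\le\varphi$ would satisfy $g'(0)=0$ and $g''(0)\le0$. Then $\varphi(x)=o(x^2)$ by the compactness of $\Xi$.

## 3 Real roots along rational curves

We use two classical results.

*Bronshtein's theorem* [4, 18]. If a monic real-rooted polynomial of degree $k$ has $\mathcal C^k$ coefficients, then its ordered roots are locally Lipschitz.

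*Kergin interpolation* [11, 14]. Let $E$ be a $\mathcal C^j$ function on a fixed closed ball, and let $j+1$ points of the ball be listed, with repetitions allowed. There is a polynomial $\widetilde E$ of degree at most $j$ whose derivatives of order less than $i$ agree with those of $E$ at every point listed $i$ times. Its coefficients are bounded by $c\|E\|_{\mathcal C^j}$, where $c$ does not depend on the points.

We work in $\mathbb R^{m+1}$ with points $X=(x,s)$ and put $Q(X)=1-X\cdot X$. For complex vectors the dot product is bilinear, while $\|\cdot\|$ is the Hermitian norm.

A curve $X(t)=R(t)/b(t)$ is called *admissible of degree $\nu$*, where $1\le\nu\le m+1$, if:

- $R$ is a polynomial of degree $\nu$ with coefficients in $\mathbb R^{m+1}$;
- $b$ is a nonzero real polynomial of lower degree, all of whose zeros are real;
- $R$ and $b$ have no common zero.

For such a curve, $Q(X(t))\to-\infty$ when the real variable $t$ tends to a zero of $b$ or to $\pm\infty$.

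**Lemma 1** *There is $\varepsilon_0\in(0,10^{-4})$, depending only on $m$, with the following property. If $X$ is admissible and $|Q(X(t))|<\varepsilon_0$ along a path in $\mathbb C$ starting on the real axis, then $\|X(t)\|\le2$ along this path.*

**Proof** Otherwise there are admissible curves $X_j=R_j/b_j$ and paths starting on $\mathbb R$, along which $|Q\circ X_j|<1/j$ and at whose end $\|X_j\|>2$. The end points are not real. After real affine changes of the parameter they all equal $i$.

Normalize the coefficient vector of $(R_j,b_j)$ to have norm one, and pass to a limit $(R,b)\ne0$. Every path meets each circle with center $i$ and radius less than one. Therefore $b^2-R\cdot R$ has a zero on each of these circles, and $R\cdot R=b^2$ identically.

Since $R$ is real, $b$ is not the zero polynomial. By Hurwitz's theorem its zeros are real. The rational map $R/b$ has norm one on $\mathbb R$ and no poles outside $\mathbb R$, so it is a constant unit vector. This contradicts $\|R(i)\|\ge2|b(i)|>0$. □

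For the rest of this section let (2) have degree $k$, and put $r=2k(m+1)$. Assume that

$$P \text{ is real-rooted on } \operatorname{cl}B,\qquad a_j(0)=0,\qquad\|a_j\|_{\mathcal C^r(\operatorname{cl}B)}\le M\quad(1\le j\le k). \tag{4}$$

We place the graphs of the roots close to the unit sphere. Fix a smooth function $\chi\ge0$ with compact support in $B\subset\mathbb R^m$ and equal to $1$ on $\frac12B$. For $0<\varepsilon<1$ put $\rho_i=\varepsilon\chi\lambda_i$, extended by zero outside $B$. Then

$$\prod_{i=1}^k\big(Q(X)-\rho_i(x)\big)=Q(X)^k+E(X),\qquad E=\sum_{j=1}^k(\varepsilon\chi)^ja_j\,Q^{k-j}. \tag{5}$$

A *crossing* of an admissible curve $X(t)=(x(t),s(t))$ is a pair $(t,i)$ such that $t$ is real, $b(t)\neq0$ and $Q(X(t))=\rho_i(x(t))$.

**Lemma 2** *There is $\varepsilon>0$, depending only on $m$, $k$, $M$, such that $|\rho_i|<\varepsilon_0$ for all $i$ and every admissible curve of degree $\nu$ has at most $2k\nu$ crossings.*

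**Proof** The roots are bounded by $1+M$, which settles the first claim. Suppose there are $2k\nu+1$ crossings. Let $t_l$ be their distinct parameters and let $m_l\le k$ of them occur at $t_l$. By Bronshtein's theorem and (5),
$$(Q^k+E)(X(t))=O(|t-t_l|^{m_l})\qquad\text{for real } t\to t_l.$$

The points $X(t_l)$ lie in $2B$. Let $\widetilde E$ be the Kergin interpolant of $E$ at these points, with $X(t_l)$ listed $m_l$ times. It exists because $2k\nu\le r$. The rational function $(Q^k+\widetilde E)\circ X$ vanishes to order at least $m_l$ at $t_l$. Moreover, $|\widetilde E|\le c\varepsilon$ on the closed complex ball of radius $2$, where $c=c(m,k,M)$. We require $c\varepsilon<\varepsilon_0^k$.

Let $D$ be the union of those components of $\{t\in\mathbb C:|Q(X(t))|<\varepsilon_0\}$ which meet $\mathbb R$. It is a bounded open set containing all $t_l$, and its closure contains no pole of $X$. By Lemma 1, on the boundary of $D$ we have
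$$|\widetilde E\circ X|<\varepsilon_0^k=|Q\circ X|^k.$$
By Rouché's theorem, $(Q^k+\widetilde E)\circ X$ has as many zeros in $D$ as $(Q\circ X)^k$. This number is at most $2k\nu$, a contradiction. □

Fix this $\varepsilon$. The regions inside and outside all the sheets are
$$G=\{X: Q(X)>\rho_1(x)\},\qquad O=\{X: Q(X)<\rho_k(x)\}.$$
They are open and disjoint, and $\frac12B\subset G\subset2B$.

The set $G$ is convex. Indeed, a line through two points of $G$ is admissible of degree one. It has at least $2k$ crossings outside the segment between them, and so none on the segment.

The next lemma is the central step. It controls affine combinations with coefficients of both signs, about which convexity says nothing.

**Lemma 3** *Let $\ell$ be an affine function which is positive on $G$. Let $X^1,\dots,X^N\in G$ be affinely independent, and suppose that $X^*=\sum\gamma_iX^i$ belongs to $O$, where $\sum\gamma_i=1$. Then*
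$$\ell(X^*)\le\Big(\sum_{i=1}^N|\gamma_i|\sqrt{\ell(X^i)}\Big)^2. \tag{6}$$

**Proof** We may assume that all $\gamma_i\ne0$. Both signs occur, since $G$ is convex and $X^*\notin G$. Thus $2\le N\le m+2$ and $\sum|\gamma_i|>1$.

Suppose that (6) fails. Put $\beta_i=\operatorname{sgn}(\gamma_i)\sqrt{\ell(X^i)}$ and $\beta_*=\sum\gamma_i\beta_i$. Then
$$\beta_*\sum_i\frac{\gamma_i\,\ell(X^i)}{\beta_i}<\ell(X^*). \tag{7}$$
Perturb the $\beta_i$ slightly, keeping their signs, the definition of $\beta_*$ and inequality (7), so that $\beta_1,\dots,\beta_N,\beta_*$ become distinct. Renumber so that $\beta_1<\dots<\beta_N$. The numbers $c_i=\gamma_i(\beta_*-\beta_i)$ are nonzero and have sum zero. Define
$$R(t)=\sum_ic_iX^i\prod_{j\ne i}(\beta_j-t),\qquad b(t)=\sum_ic_i\prod_{j\ne i}(\beta_j-t).$$
The curve $X=R/b$ is the barycentric interpolant
$$X(t)=\sum_i\frac{c_iX^i}{\beta_i-t}\Big/\sum_i\frac{c_i}{\beta_i-t}. \tag{8}$$
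It satisfies $X(\beta_i)=X^i$ and $X(\beta_*)=X^*$.

*The curve is admissible of degree $N-1$.* Since $\sum c_i=0$, we have $\deg b\le N-2$. By affine independence, $\deg R=N-1$, and $R$ and $b$ have no common zero.

One of the intervals $(\beta_i,\beta_{i+1})$ contains $0$. Call the other $N-2$ intervals *lateral*. At the two ends of a lateral interval the coefficients $\gamma_i$ have equal signs. If the interval does not contain $\beta_*$, the same is true of the $c_i$, so $b$ changes sign in it. Hence $b$ has at least $N-3$ real zeros. Being real of degree at most $N-2$, it has only real zeros.

*The point $X(0)$ is not in $G$.* By the Cauchy–Schwarz inequality, the denominator in (8) at $t=0$ is
$$\sum_i\frac{c_i}{\beta_i}=\Big(\sum_i\gamma_i\beta_i\Big)\Big(\sum_i\frac{\gamma_i}{\beta_i}\Big)-1\ge\Big(\sum_i|\gamma_i|\Big)^2-1>0 .$$
On the other hand, $\sum_ic_i\ell(X^i)/\beta_i<0$ by (7). Therefore $\ell(X(0))<0$.

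*There are too many crossings.* Each function $Q(X(t))-\rho_j(x(t))$ is positive at all $\beta_i$. It is negative at $\beta_*$ and tends to $-\infty$ at the poles and at $\pm\infty$. Every lateral interval contains $\beta_*$ or a pole. So the function has two zeros in each lateral interval, one zero to the left of $\beta_1$, and one to the right of $\beta_N$. This gives $2k(N-1)$ crossings.

Since $X(0)\notin G$, there is a further crossing, with $j=1$, in the interval containing $0$. This contradicts Lemma 2. □

## 4 The largest root as a vector problem

We first construct minorants with uniform bounds.

**Proposition 2** *Under assumption (4) there are $\delta>0$ and $M'$, depending only on $m$, $k$, $M$, such that for each $z\in\delta B$ some function $g$ satisfies*
$$\|g\|_{\mathcal C^4(\delta B)}\le M',\qquad g\le\lambda_1\ \text{ on }\delta B,\qquad g(0)=0,\qquad g(z)=\lambda_1(z).$$

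**Proof** For small $x$, the point
$$Y(x)=\Big(x,\,-\sqrt{1-\|x\|^2-\varepsilon\lambda_1(x)}\Big)$$
lies on the boundary of $G$. The point $X^0=Y(0)=(0,-1)$ also lies in $\operatorname{cl}O$, because all the roots vanish at $0$. Put $Z=Y(z)$. Since $G$ is open and convex, there is an affine function $\ell$ with $\|\nabla\ell\|=1$, $\ell(Z)=0$ and $\ell>0$ on $G$.

Define a seminorm on $\mathbb R\times\mathbb R^{m+1}$ by
$$|V|_\ell=\inf\Big\{\sum_i|\gamma_i|\sqrt{\ell(X^i)}\ :\ V=\sum_i\gamma_i(1,X^i),\ X^i\in G\Big\},$$
where the sums are finite. It suffices to consider affinely independent points $X^i$. Indeed, along a linear dependence the cost is affine until a coefficient vanishes, so one coefficient can be removed without increasing the cost.

Lemma 3 now gives $|(1,X^*)|_\ell^2\ge\ell(X^*)$ for $X^*\in O$, and by continuity for $X^*=X^0$. By the Hahn–Banach theorem there is an affine function $A$ with $|A|\le\sqrt\ell$ on $G$ and $A(X^0)\ge\sqrt{\ell(X^0)}$. It follows that $A(Z)=0$, and that $H=\ell-A^2$ satisfies
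$$H\ge0\ \text{ on }\operatorname{cl}G,\qquad H(X^0)=H(Z)=0. \tag{9}$$

It remains to write the surface $H=0$ as a graph. From $\frac12B\subset G\subset2B$ we get $\ell(0)\ge\frac12$ and $\ell\le4$ on $G$. Hence $|A|\le2$ on $\frac12B$ and $\|\nabla A\|\le4$. In particular, the coefficients of $H$ are uniformly bounded.

Let $W$ be the ball of radius $w=1/300$ about $X^0$. Since $|\rho_1|<10^{-4}$, we have $Y(x)\in W$ for $\|x\|<w/4$. If $\|z\|<w/4$, then $|A|\le8w$ on $W$ and
$$\partial_s\ell=\ell(0)-\ell(X^0)\ge\tfrac12-w.$$
Consequently $\partial_sH\ge\frac12-65w>\frac14$ on $W$.

By the implicit function theorem there is $\delta\in(0,w/4)$, independent of $z$, such that for $x\in\delta B$ the equation $H(x,s)=0$ has a unique solution $s=h(x)$ with $(x,s)\in W$. The $\mathcal C^4$ norm of $h$ is uniformly bounded. For $z\in\delta B$, relation (9) gives
$$h(x)\le-\sqrt{1-\|x\|^2-\varepsilon\lambda_1(x)},\qquad x\in\delta B,$$
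with equality at $0$ and $z$. The function $g=(1-\|x\|^2-h^2)/\varepsilon$ has the required properties. □

We can now prove the main result.

**Theorem 2** *Let the polynomial (2) be real-rooted near $x^0\in\mathbb R^m$. Let $k$ be the multiplicity of its largest root at $x^0$, and let the coefficients be of class $\mathcal C^{2k(m+1)}$. Then $\lambda_1\in\mathcal V(x^0)$.*

*Thus there are $n\le\binom{m+4}4$, a polynomial map $f:\mathbb R^m\to\mathbb R^n$ of degree at most four, a pointed closed convex cone $C\subset\mathbb R^n$ with nonempty interior, and a compact base $\Xi$ of $C'$, such that for all $x$ near $x^0$*
$$\lambda_1(x)-\lambda_1(x^0)=\max_{\xi\in\Xi}\,\langle\xi,f(x)-f(x^0)\rangle .$$

**Proof** Multiplication of monic polynomials is a local analytic diffeomorphism at coprime factors. Hence near $x^0$ the polynomial $P$ splits into factors corresponding to the distinct roots of $P(x^0,\cdot)$, with coefficients as smooth as those of $P$. The factor belonging to $\lambda_1(x^0)$ has degree $k$ and largest root $\lambda_1(x)$. After translating $x$ and $\lambda$ and rescaling $x$, it satisfies (4). Apply Propositions 2 and 1. □

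The uniformity in Proposition 2 gives a more general statement. Write $\lambda(x)=(\lambda_1(x),\dots,\lambda_d(x))$.

**Theorem 3** *Let (2) be real-rooted with $\mathcal C^\infty$ coefficients near $x^0$. If $\theta:\mathbb R^d\to\mathbb R$ is invariant under permutations and $\theta\in\mathcal V(\lambda(x^0))$, then $\theta\circ\lambda\in\mathcal V(x^0)$.*

**Proof** Assume $\theta(\lambda(x^0))=0$ and let $\mathcal Q$ represent $\theta$ as in (3). Let $\Pi$ be the group of permutations fixing the vector $\lambda(x^0)$. For $q\in\mathcal Q$ consider the real-rooted polynomial
$$P_q(x,\mu)=\prod_{\pi\in\Pi}\big(\mu-q(\pi\lambda(x))\big).$$
All its roots vanish at $x^0$. Its coefficients are polynomials in $\lambda(x)$, symmetric in the roots of each local factor of $P$. They are therefore polynomials in the coefficients of these factors. Since $\mathcal Q$ is compact, each of their $\mathcal C^r$ norms is bounded uniformly in $q$ on a fixed ball about $x^0$. So Proposition 2 applies to all $P_q$ with the same constants.

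On a sufficiently small such ball, the symmetry of $\theta$ shows that the largest root of $P_q$ is at most $\theta(\lambda(x))$. At a given point $z$, equality holds for a suitable $q$. Proposition 2 thus yields condition c) of Proposition 1. □

For instance, $\theta$ may be any symmetric convex piecewise affine function, such as the sum of the $j$ largest coordinates. If $\lambda(x^0)=0$, it may be any symmetric norm.

**Example 2** *The degree four in Theorem 2 cannot be lowered, and the assumption that all roots are real cannot be omitted.*

For the first claim take $P=\lambda+x^4$. Suppose a polynomial $q$ of degree at most three satisfies $q\le-x^4$ on an open interval, with equality at $0$ and at some $z\ne0$. Then $-x^4-q=-x^2(x-z)^2$, which has the wrong sign.

For the second claim, the only real root of $\lambda^3-x^4$ is $|x|^{4/3}$. A function in $\mathcal V(0)$ with zero value and zero derivative at $0$ is $O(x^2)$, so this root is not in $\mathcal V(0)$.

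**Remark 1** The set $\Xi$ is obtained by separation, and no algorithm for computing it is given. We do not claim that the order of smoothness $2k(m+1)$ is optimal. Example 1 shows that $\mathcal C^{1,1}$ is not enough, even for $d=1$.

## 5 Hyperbolicity cones

A real homogeneous polynomial $p$ of degree $d$ on $\mathbb R^l$ is *hyperbolic* with respect to $e$ if $p(e)>0$ and $\lambda\mapsto p(\lambda e-y)$ is real-rooted for every $y$. The roots $\lambda_1(y)\ge\dots\ge\lambda_d(y)$ are the eigenvalues of $y$. The hyperbolicity cone is
$$K=\{y:\theta(y)\le0\},\qquad\theta(y)=\lambda_1(-y). \tag{10}$$
By Theorem 2, $\theta\in\mathcal V(y^0)$ at every point $y^0$. For the cone itself, quadratic forms suffice and the constants are explicit.

We use the following standard facts [7, 9, 20].

- The cone $K$ is closed and convex. Its interior is the component of $\{p\ne0\}$ containing $e$.
- If $v\in\operatorname{int}K$, then $p(y+iv)\ne0$ for all real $y$.
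- If $v\in K$, then $\lambda_j(y+v)\ge\lambda_j(y)$ for all $j$.
- If $y^0\in K$ has $\rho$ positive eigenvalues and $v\in\operatorname{int}K$, then $s\mapsto p(v-sy^0)$ has degree $\rho$ and only positive zeros. Consequently the degree is at most $\rho$ for all $v\in\mathbb C^l$.

Fix $y^0\in K$ with $\rho\ge1$ positive eigenvalues, and let $\delta$ be the least of them. Put
$$\mathcal H=\{\eta\in K':\langle\eta,y^0\rangle=1,\ \langle\eta,e\rangle\le1/\delta\}.$$
This set is compact and convex. It is nonempty, since it contains a suitably scaled functional supporting $K$ at $\lambda_1(y^0)e-y^0$.

**Lemma 4** *Let $y^1,\dots,y^N\in K$ and $\beta_1,\dots,\beta_N\in\mathbb R\setminus\{0\}$, and put $Y_j=\sum_i\beta_i^{\,j}y^i$ for $j=0,1,2$. If $Y_1=\kappa y^0$ and $r>\max_{\eta\in\mathcal H}\langle\eta,Y_2\rangle$, then $rY_0-\kappa^2y^0\in K$.*

**Proof** Note that $r>0$. We may assume $\kappa\ne0$. Adding the same small multiple of $e$ at the nodes $\beta=1$ and $\beta=-1$, we may also assume $Y_0,Y_2\in\operatorname{int}K$.

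By conic duality, $\max_{\eta\in\mathcal H}\langle\eta,Y_2\rangle$ is the infimum of $a+b/\delta$ over all $a\in\mathbb R$, $b\ge0$ with $ay^0+be-Y_2\in K$. (The latter problem is strictly feasible.) Choose such $a,b$ with $a+b/\delta<r$. For $s\ge r$, the $\rho$ largest eigenvalues of $sy^0-Y_2$ are at least $(s-a)\delta-b>0$. The others are negative, since $Y_2\in\operatorname{int}K$. Hence the zeros $s_1,\dots,s_\rho$ of $p(Y_2-sy^0)$ lie in $(0,r)$.

For $\operatorname{Im}\zeta>0$ put
$$V(\zeta)=\sum_i\frac{\beta_i^2y^i}{\beta_i-\zeta}.$$
Then $\operatorname{Im}V(\zeta)\in\operatorname{int}K$. The expression $w^\rho p(V(\zeta)+y^0/w)$ is a polynomial in $w$ of degree $\rho$, with leading coefficient $p(V(\zeta))\ne0$. Its roots $w_j(\zeta)$ satisfy $\operatorname{Im}w_j\ge0$. As $\zeta\to\infty$ we have $\zeta V(\zeta)\to-Y_2$, so the numbers $w_j(\zeta)/\zeta$ approach the numbers $1/s_j>1/r$.

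Consider
$$u(\zeta)=\frac{\operatorname{Im}\zeta}r-\min_j\operatorname{Im}w_j(\zeta).$$
The term $-\min_j\operatorname{Im}w_j$ is the logarithm of the spectral radius of $\exp(iT(\zeta))$, where $T(\zeta)$ is a holomorphic companion matrix. So $u$ is subharmonic, by Vesentini's theorem [19]. Moreover, $u\le\operatorname{Im}\zeta/r$ everywhere and $u\le o(|\zeta|)$ at infinity. The Phragmén–Lindelöf principle gives $u\le0$.

Now take $\zeta=it$ with $t>0$, and $w=-1/\kappa+\tau\zeta$ with $\operatorname{Re}\tau<1/r$. Since $u\le0$, this $w$ is not a root. As $t\to+0$,
$$\frac1\zeta\Big(V(\zeta)+\frac{y^0}w\Big)\to Y_0-\kappa^2\tau y^0$$
locally uniformly in $\tau$. By Hurwitz's theorem and $p(Y_0)\ne0$, we have $p(Y_0-\kappa^2\tau y^0)\ne0$ for $\operatorname{Re}\tau<1/r$. Hence $Y_0-\kappa^2\tau y^0\in\operatorname{int}K$ for $0\le\tau<1/r$. Let $\tau\to1/r$. □

**Theorem 4** *Let $K$ be a hyperbolicity cone, let $y^0\in K$ have a positive eigenvalue, and let $\delta$ be its least positive eigenvalue. For each $\xi\in K'$ with $\langle\xi,e\rangle=1$ there are $\eta\in K'$ and $\alpha\in\mathbb R^l$, with $\langle\eta,y^0\rangle=1$ and $\langle\eta,e\rangle\le1/\delta$, such that the quadratic form*
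$$q_\xi(y)=\langle\xi,y\rangle\langle\eta,y\rangle-\langle\alpha,y\rangle^2$$
*is nonnegative on $K$ and vanishes at $y^0$.*

*The forms $q_\xi$ have uniformly bounded coefficients. A point $y$ of the neighbourhood $y^0-\delta e+\operatorname{int}K$ of $y^0$ belongs to $K$ if and only if $q_\xi(y)\ge0$ for all such $\xi$.*

**Proof** Put $c=\sqrt{\langle\xi,y^0\rangle}$. The triples $(Y_0,\kappa,Y_2)$ occurring in Lemma 4 form a convex cone. For each of them the lemma gives $\langle\xi,Y_0\rangle\max_{\eta\in\mathcal H}\langle\eta,Y_2\rangle\ge\kappa^2c^2$, and therefore
$$\max_{\eta\in\mathcal H}\big(\langle\xi,Y_0\rangle+\langle\eta,Y_2\rangle-2\kappa c\big)\ge0 .$$
By the minimax theorem, one $\eta\in\mathcal H$ makes this expression nonnegative for all the triples.

Let $y^0=\sum\gamma_iv^i$ with $v^i\in\operatorname{int}K$ and $\gamma_i\ne0$. Choose
$$\beta_i=\operatorname{sgn}(\gamma_i)\sqrt{\langle\xi,v^i\rangle/\langle\eta,v^i\rangle},\qquad y^i=\gamma_iv^i/\beta_i.$$
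Then $\kappa=1$, and we obtain $\sum|\gamma_i|\sqrt{\langle\xi,v^i\rangle\langle\eta,v^i\rangle}\ge c$.

As in Proposition 2, the Hahn–Banach theorem yields $\alpha$ with $\langle\alpha,y^0\rangle\ge c$ and $\langle\alpha,y\rangle^2\le\langle\xi,y\rangle\langle\eta,y\rangle$ on $\operatorname{int}K$, hence on $K$. Thus $q_\xi\ge0$ on $K$ and $q_\xi(y^0)=0$.

The vectors $\xi$ and $\eta$ range over compact sets, and the last inequality then bounds $\alpha$. Finally, $\langle\eta,y\rangle>0$ on the stated neighbourhood. There $q_\xi(y)\ge0$ implies $\langle\xi,y\rangle\ge0$, and if this holds for all $\xi$, then $y\in K$. □

**Remark 2** The constant $1/\delta$ is sharp. Take $K=\mathbb R^2_+$, $e=(1,1)$, $y^0=(\delta,0)$; then $\langle\eta,y^0\rangle=1$ forces $\langle\eta,e\rangle\ge1/\delta$. If $y^0\in K$ has no positive eigenvalue, then $\pm y^0\in K$, and all linear inequalities describing $K$ are already active at $y^0$.

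## 6 The constrained vector problem

Let $f:\mathbb R^m\to\mathbb R^n$ and $g:\mathbb R^m\to\mathbb R^l$ be $\mathcal C^{1,1}$, and let $C$ be a pointed closed convex cone with nonempty interior. Consider
$$f(x)\to\min\ \text{ with respect to } C,\qquad\theta(g(x))\le0. \tag{11}$$
Minimizers are defined as in Section 1, with $x$ restricted to feasible points.

Put $y^0=g(x^0)$ and assume $\theta(y^0)=0$. Let $\theta$ be any function covered by Theorem 2 or Theorem 3 at $y^0$, and let $\mathcal Q$ represent it as in (3). By (10), this includes the constraint $g(x)\in K$ for every hyperbolicity cone $K$.

A direction $u\in S$ is *critical* if $f'(x^0)u\in-C$ and $\theta'(y^0,g'(x^0)u)\le0$. A *multiplier* is a triple $(\xi,\mu,q)\in C'\times\mathbb R_+\times\mathcal Q$ with $(\xi,\mu)\ne0$ and
$$\xi f'(x^0)+\mu\,q'(y^0)g'(x^0)=0.$$
For $(y,z)\in(f,g)''_D(x^0,u)$ put
$$L=\langle\xi,y\rangle+\mu\,q'(y^0)z+\mu\,q''(y^0)\big(g'(x^0)u,\,g'(x^0)u\big).$$

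**Theorem 5** *Consider problem (11) under the above assumptions.*

(Necessary Conditions) *If $x^0$ is a $w$-minimizer, then for each critical $u$ and each $(y,z)\in(f,g)_D''(x^0,u)$ some multiplier gives $L\ge0$.*

(Sufficient Conditions) *If for each critical $u$ and each $(y,z)\in(f,g)_D''(x^0,u)$ some multiplier gives $L>0$, then $x^0$ is an isolated minimizer of second order. The converse holds provided that $\theta'(y^0,g'(x^0)v)<0$ for some $v$.*

**Proof** Let $\varphi$ be the scalarization (1) of $f$, and put $\Phi=\max(\varphi,\theta\circ g)$. Near $x^0$, $\Phi$ is the maximum of the functions
$$\langle\xi,f-f(x^0)\rangle+\mu\,q\circ g,\qquad0\le\mu\le1,\quad\xi\in(1-\mu)\Xi,\quad q\in\mathcal Q .$$
They form a compact convex subset of a finite-dimensional space of $\mathcal C^{1,1}$ functions vanishing at $x^0$. Hence Theorem 1 applies to $\Phi$. The inequality $\Phi'(x^0,u)\le0$ means that $u$ is critical. Along a sequence defining $(y,z)$, the second-order quotients of the displayed functions tend to $L$. So the conditions of Theorem 1 for $\Phi$ are exactly those stated here.

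A $w$-minimizer of (11) is a local minimizer of $\Phi$. An isolated minimizer of second order of $\Phi$ is one of (11). This proves the first two assertions.

For the converse, the derivatives of all $q\circ g$ in the direction $v$ are at most $-1/c$ near $x^0$, for some $c>0$. Let $x$ be near $x^0$ with $\tau=\theta(g(x))>0$. Then $x+c\tau v$ is feasible. Quadratic growth at this point and the Lipschitz continuity of $\varphi$ give
$$\varphi(x)\ge A\|x-x^0\|^2-c'\tau$$
with constants $A,c'>0$. Hence $(1+c')\Phi(x)\ge A\|x-x^0\|^2$. At feasible points, $\Phi\ge\varphi$ grows quadratically by assumption. So $x^0$ is an isolated minimizer of second order of $\Phi$. □

## 7 Comparison results

Functions of the form (1) with smooth $f$ are the finite-valued decomposable functions of Shapiro [21]. The related notion for sets is cone reducibility, see Bonnans, Shapiro [2]. Cone reducibility also requires the derivative of the inner map to be onto, which is not asserted here. For symmetric matrices such representations come from smooth spectral projections [2, 21], and Cui, Ding, Zhao [5] transfer cone reducibility from symmetric functions to spectral functions of matrices. Theorems 2 and 3 require no matrix. To our knowledge they are new even for the eigenvalues of general hyperbolic polynomials, whose convex analysis was developed in [1].

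The theory of decomposable functions now applies to these roots. For example, by Ouyang, Milzarek [17, Proposition 3.7], a function $\theta\in\mathcal V(y^0)$ is twice epi-differentiable at $y^0$. Its second subderivative for a subgradient $a$, in a direction $v$ with $\theta'(y^0,v)=\langle a,v\rangle$, is
$$\max\{q''(y^0)(v,v):q\in\mathcal Q,\ q'(y^0)=a\}.$$
In particular, the conditions of Theorem 5 do not depend on the choice of $\mathcal Q$. Example 1 shows that the representation itself says strictly more than such second-order properties.

For $P=\lambda^2-h(x)$ with smooth $h\ge0$, Fefferman and Phong [6] write $h$ as a sum of squares of $\mathcal C^{1,1}$ functions. At a zero of $h$, this makes $\sqrt h$ the scalarization of a $\mathcal C^{1,1}$ map with respect to a circular cone. In general the summands cannot be taken $\mathcal C^2$ [3]. Theorem 2 shows that the map can be taken polynomial once the cone is allowed to vary.

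The convexity argument preceding Lemma 3 is the classical count of intersections with lines, as in Helton, Vinnikov [10]. The new step is its extension to the curves (8). The proof of Lemma 4 is a version of Julia's boundary lemma for multivalued functions.

Hyperbolicity cones are slices of positive semidefinite cones in dimension three [10] and for strictly hyperbolic polynomials [12]. In these cases a local representation follows from the matrix theory. Facial exposedness [20] and amenability [13] hold for all hyperbolicity cones. Recent preprints, however, give hyperbolicity cones which are not such slices [15], and not even projections of them [16].

These last results are not used in our proofs, but they show why arbitrary ordering cones are needed. Apply Theorem 2 to the function (10) at $y^0=0$. By homogeneity, $K=\{y:-f'(0)y\in C\}$. For the cones of [16], therefore, $C$ cannot be polyhedral, positive semidefinite, or representable by semidefinite constraints. The passage from polyhedral to arbitrary ordering cones made in [8] is thus essential for treating hyperbolic constraints by vector optimization.

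## References

[1] H. H. Bauschke, O. Güler, A. S. Lewis, H. S. Sendov: *Hyperbolic polynomials and convex analysis.* Canad. J. Math. 53 (2001), 470–488.

[2] J. F. Bonnans, A. Shapiro: *Perturbation analysis of optimization problems.* Springer, New York 2000.

[3] J.-M. Bony, F. Broglia, F. Colombini, L. Pernazza: *Nonnegative functions as squares or sums of squares.* J. Funct. Anal. 232 (2006), 137–147.

[4] M. D. Bronshtein: *Smoothness of roots of polynomials depending on parameters.* Siberian Math. J. 20 (1979), 347–352.

[5] Y. Cui, C. Ding, X. Zhao: *Quadratic growth conditions for convex matrix optimization problems associated with spectral functions.* SIAM J. Optim. 27 (2017), 2332–2355.

[6] C. Fefferman, D. H. Phong: *On positivity of pseudo-differential operators.* Proc. Nat. Acad. Sci. USA 75 (1978), 4673–4674.

[7] L. Gårding: *An inequality for hyperbolic polynomials.* J. Math. Mech. 8 (1959), 957–965.

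[8] I. Ginchev, A. Guerraggio, M. Rocca: *From scalar to vector optimization.* Working paper 2003/17, Università dell'Insubria; Appl. Math. 51 (2006), 5–36.

[9] F. R. Harvey, H. B. Lawson: *Gårding's theory of hyperbolic polynomials.* Comm. Pure Appl. Math. 66 (2013), 1102–1128.

[10] J. W. Helton, V. Vinnikov: *Linear matrix inequality representation of sets.* Comm. Pure Appl. Math. 60 (2007), 654–674.

[11] P. Kergin: *A natural interpolation of $C^K$ functions.* J. Approx. Theory 29 (1980), 278–293.

[12] M. Kummer, T. Netzer: *The generalized Lax conjecture for strictly hyperbolic polynomials.* Preprint, arXiv:2609.24542 (2026).

[13] B. F. Lourenço, V. Roshchina, J. Saunderson: *Hyperbolicity cones are amenable.* arXiv:2102.06359 (2021).

[14] C. A. Micchelli: *A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation.* Rocky Mountain J. Math. 10 (1980), 485–497.

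[15] OpenAI: *A nonspectrahedral hyperbolicity cone.* Preprint, github.com/openai/math, September 2026.

[16] OpenAI: *Hyperbolicity cones without semidefinite lifts.* Preprint, github.com/openai/math, October 2026.

[17] W. Ouyang, A. Milzarek: *Variational properties of decomposable functions. Part I: Strict epi-calculus and applications.* arXiv:2311.07267 (2023).

[18] A. Parusiński, A. Rainer: *A new proof of Bronshtein's theorem.* J. Hyperbolic Differ. Equ. 12 (2015), 671–688.

[19] T. Ransford: *Potential theory in the complex plane.* Cambridge University Press, Cambridge 1995.

[20] J. Renegar: *Hyperbolic programs, and their derivative relaxations.* Found. Comput. Math. 6 (2006), 59–79.

[21] A. Shapiro: *On a class of nonsmooth composite functions.* Math. Oper. Res. 28 (2003), 677–692.
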